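# Efficient Relative Loss Bounds for Single Neurons Require Convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Helmbold, Kivinen, and Warmuth obtained worst-case loss bounds for a single neuron by pairing each transfer function with a loss that makes training convex. We show that this convexity is necessary for efficient learning. For every loss and transfer function whose composition is continuous and grows at most linearly, we determine how much more than the best neuron a polynomial-time algorithm must lose per trial. The answer is a number $\Delta$ defined by the convex envelope of the composition. Gradient descent on the envelope attains $\Delta$. Under a standard hypothesis on noisy parities, no polynomial-time algorithm does better, whatever the form of its predictions. For statistical query algorithms the lower bound is unconditional. For the usual loss functions, any departure from convexity, however small, makes $\Delta$ positive. The proof rests on a fact about polynomial approximation: the parity of $k$ bits is a product of two functions of modulus one, each close in $L_1$ to a polynomial whose degree is an arbitrarily small fraction of $k$.**

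***Index Terms*—Convex envelope, improper learning, matching loss function, noisy parity, polynomial approximation, relative loss bounds.**

## I. Introduction

A neuron with weight vector $\boldsymbol u\in\mathbb R^N$ and transfer function $\phi$ maps an instance $\boldsymbol x\in\mathbb R^N$ to the output $\phi(\boldsymbol u\cdot\boldsymbol x)$. We call $\boldsymbol u\cdot\boldsymbol x$ its *activation*. In on-line prediction, an algorithm $A$ meets a sequence $S=((\boldsymbol x_1,y_1),\dots,(\boldsymbol x_\ell,y_\ell))$ one example at a time. In trial $t$ it sees $\boldsymbol x_t$, predicts $\hat y_t$, learns the outcome $y_t$, and pays $L(y_t,\hat y_t)$. A *relative loss bound* compares

$$\mathrm{Loss}(A,S)=\sum_{t=1}^{\ell}L(y_t,\hat y_t)\quad\text{with}\quad \mathrm{Loss}(\boldsymbol u,S)=\sum_{t=1}^{\ell}h_{y_t}(\boldsymbol u\cdot\boldsymbol x_t),\tag{1}$$

where $h_y(a)=L(y,\phi(a))$ is the *composite loss*.

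Helmbold, Kivinen, and Warmuth [13] proved such bounds for gradient descent (GD) and exponentiated gradient (EG$^\pm$) when $L$ is the *matching loss* of $\phi$. This choice makes every $h_y$ convex, whereas other choices can create exponentially many local minima [3]. They regarded a suitable choice of loss as essential, and suggested that comparable bounds are impossible for the square loss with a bounded transfer function.

Local minima, however, only obstruct algorithms that search the weight space. An on-line algorithm may form its predictions in any way, for instance from a large set of basis functions, as is also proposed in [13]. Given unlimited time, it can compete with the best neuron under any Lipschitz composite loss by running exponential weights on a net of weight vectors. The question is therefore computational: for which pairs $(L,\phi)$ does *some* polynomial-time algorithm have a relative loss bound?

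We answer this for all continuous composite losses of at most linear growth. The class contains the matching loss of every bounded transfer function, and the absolute loss with every Lipschitz transfer function. With each pair we associate a number $\Delta$, and we show that $\Delta$ is the least extra loss per trial achievable in polynomial time. The best one can do is to replace each $h_y$ by its convex envelope and run GD. For the usual losses this gives a dichotomy. Either every $h_y$ is convex and GD succeeds, or every efficient algorithm falls behind the best neuron by a constant per trial, for any polynomial number of trials. The lower bound assumes that noisy parities of $k$ out of $n$ bits take time $n^{\Omega(k)}$ to detect.

Earlier hardness results treat particular families of losses. Some restrict the algorithm to hypotheses from the comparison class [9], [18]. Hardness without that restriction is known for halfspaces [6], for sigmoidal transfer functions [17], and for the square loss with transfer functions such as the sigmoid and the rectifier [7]. These are the results closest to ours. In each of them the transfer function has a flat tail, where very large activations cost little. Other lower bounds concern the dependence on an accuracy parameter that tends to zero [11], [14]. To our knowledge, no earlier result gives a constant gap for a loss that grows linearly and is only slightly nonconvex, or identifies the optimal gap for general losses.

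From Daniely [6] we take the idea of turning a parity problem into a linear one by listing the monomials of a low-degree polynomial. The new ingredient is the polynomial itself. Our upper bound combines standard on-line gradient analyses [5], [13], [21] with a minimax argument. Positive results for nonconvex losses under assumptions on the instance distribution appear in [8], [20], and the convex composites of binary proper losses are characterized in [16].

Section II defines $\Delta$, and Section III describes the algorithms. Section IV states the bounds and outlines the main argument. Section V gives consequences, and Section VI lists open problems. All proofs of the theorems are in the Appendix.

## II. Composite Losses and Their Convex Envelopes

Unless stated otherwise, the outcomes lie in a finite set $Y$. The predictions lie in an arbitrary set $P$, and $L$ maps $Y\times P$ to $[0,\infty)$. We assume that each $h_y$ is continuous and that, for some constants $c_y$ and $G>0$,

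$$0\le h_y(a)\le c_y+G|a|\qquad\text{for all }a\in\mathbb R.\tag{2}$$

The main case is $h_y(a)=L(y,\phi(a))$, but Theorems 1, 2, and 4 hold for any such functions $h_y$ in (1).

The *convex envelope* of $h_y$ is the largest convex function below it. It is given by

$$g_y(a)=\inf_\xi\ \mathrm E\,h_y(a+\xi),\tag{3}$$

where $\xi$ ranges over random variables with mean zero and finitely many values. By (2), all slopes of $g_y$ lie in $[-G,G]$.

For a probability vector $p$ on $Y$, let

$$H(p)=\inf_{\hat y\in P}\sum_y p_yL(y,\hat y).$$

This is the least expected loss when the outcome has law $p$ and the instance is uninformative. We define the *convexity gap* as

$$\Delta=\sup_{p,\,a}\Big(H(p)-\sum_y p_y\,g_y(a)\Big).\tag{4}$$

It is finite, and it depends neither on the dimension nor on any norm. Table I gives examples, which are verified in Section V.

**TABLE I. Convexity gaps for $Y=\{0,1\}$ and $0<\sigma<1$**

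| loss $L(y,\hat y)$ | transfer function $\phi(a)$ | $\Delta$ |
|---|---|---|
| entropic | $1/(1+e^{-a})$ | $0$ |
| $(y-\hat y)^2/2$ | $1/(1+e^{-a})$ | $1/8$ |
| entropic | $1/2+(\arctan a)/\pi$ | $\ln 2$ |
| $\lvert y-\hat y\rvert$ | $\max(a,\sigma a)$ | $(1-\sigma)/2$ |
| entropic | $1/(1+e^{-a-\sigma\sin a})$ | positive |

To relate $\Delta$ to convexity we need a mild condition, which also makes sense for infinite $Y$. Call $(L,\phi)$ *nondegenerate* if for every $y\in Y$ and $a\in\mathbb R$ there is a finitely supported $p$ with $p_y>0$ for which the prediction $\phi(a)$ attains $H(p)$.

Suppose that the range of $\phi$ lies in the interior of the convex hull of $Y$. Then the pair is nondegenerate in each of the following cases.

1. The expected loss is always minimized by predicting the mean outcome. This covers the square loss, the entropic loss, and the matching loss of any other transfer function.
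2. Each $L(y,\cdot)$ is convex and vanishes exactly at $y$. This covers the absolute and Hellinger losses.

Indeed, if $y=\phi(a)$, let $p$ be the point mass at $y$. Otherwise, mix $y$ with an outcome on the other side of $\phi(a)$. In the first case choose the weights so that the mean is $\phi(a)$. In the second, choose them so that the two subgradients at $\phi(a)$, which have opposite signs, cancel.

## III. The GD and EG Algorithms on the Envelope

Fix $\varepsilon>0$. Lemma 5 in the Appendix shows that for every activation $a$ there is a finitely supported distribution $\mu_a$ on $P$ with

$$\mathrm E_{\hat y\sim\mu_a}L(y,\hat y)\le g_y(a)+\Delta+\varepsilon\qquad\text{for all }y\in Y.\tag{5}$$

Both algorithms compute $a_t=\boldsymbol w_t\cdot\boldsymbol x_t$ and draw $\hat y_t$ from $\mu_{a_t}$. Let $g'_y$ denote a subgradient of $g_y$. The GD algorithm starts from $\boldsymbol w_1=\boldsymbol 0$ and, with learning rate $\eta$, sets

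$$\boldsymbol w_{t+1}=\boldsymbol w_t-\eta\,g'_{y_t}(a_t)\,\boldsymbol x_t.$$

As in [13], EG$^\pm$ with scaling factor $U$ keeps a probability vector $\boldsymbol w'_t\in\mathbb R^{2N}$, initially uniform, and uses $w_{t,i}=U(w'_{t,i}-w'_{t,N+i})$. With $\boldsymbol x'_t=(U\boldsymbol x_t,-U\boldsymbol x_t)$, its update is

$$w'_{t+1,i}\ \propto\ w'_{t,i}\exp\big(-\eta\,g'_{y_t}(a_t)\,x'_{t,i}\big).$$

A trial takes $O(N)$ operations and one evaluation of each of the maps $a\mapsto g'_y(a)$ and $a\mapsto\mu_a$. Like $\phi$, these are fixed functions of one real variable. The algorithms are efficient whenever these maps can be evaluated efficiently.

## IV. Upper and Lower Bounds

We begin with the upper bound.

**Theorem 1.** *If $\|\boldsymbol x_t\|_2\le X$ for all $t$, then GD with $\eta=U/(GX\sqrt\ell)$ satisfies, for all $\boldsymbol u$ with $\|\boldsymbol u\|_2\le U$,*

$$\mathrm E\,\mathrm{Loss}(\mathrm{GD},S)\le \mathrm{Loss}(\boldsymbol u,S)+(\Delta+\varepsilon)\ell+GUX\sqrt\ell.$$

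*If instead $\|\boldsymbol x_t\|_\infty\le X$ and $\|\boldsymbol u\|_1\le U$, then EG$^\pm$ with $\eta=\sqrt{2\ln(2N)/\ell}\,/(GUX)$ satisfies the same bound with last term $GUX\sqrt{2\ell\ln(2N)}$.*

For the lower bound we allow any randomized algorithm, and we tell it the positive integers $N,U,X,\ell$ in advance. It is *efficient* if its running time is polynomial in these numbers and in the bit length of the instances. We assume that $L$ can be evaluated on its predictions to any fixed accuracy in polynomial time. The algorithm has *excess $\delta$* if, for some constant $C$,

$$\mathrm E\,\mathrm{Loss}(A,S)\le\mathrm{Loss}(\boldsymbol u,S)+\delta\ell+C(NUX)^C\tag{6}$$

whenever $\|\boldsymbol u\|_2\le U$ and all $\|\boldsymbol x_t\|_2\le X$.

This is a weak requirement. Since any polynomial in $N$ is allowed, the choice of norms is immaterial. An overhead of $\mathrm{poly}(N,U,X)\,\ell^{1-c}$ with $c>0$ gives excess $\delta$ for every $\delta>0$, and so do the bounds with leading constant one in [13]. Theorem 1 gives excess $\delta$ for every $\delta>\Delta$.

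Our hypothesis concerns two well-studied problems with a common form. There are secret vectors $\boldsymbol s_1,\dots,\boldsymbol s_k\in\mathbb R^n$, and each sample contains public vectors $\boldsymbol r_1,\dots,\boldsymbol r_k\in\mathbb R^n$.

- *Sparse parity.* The $\boldsymbol s_j$ are distinct standard basis vectors, and $\boldsymbol r_1=\dots=\boldsymbol r_k$ is uniform on $\{-1,1\}^n$.
- *Random $k$-XOR.* Here $\boldsymbol s_1=\dots=\boldsymbol s_k\in\{-1,1\}^n$, and the $\boldsymbol r_j$ are independent, uniformly random signed basis vectors.

In both cases the vector $z$ with $z_j=\boldsymbol s_j\cdot\boldsymbol r_j$ is uniform on $\{-1,1\}^k$. Write $\chi(z)=z_1\cdots z_k$ for its parity.

Each sample also contains a sign $b$. In a *planted* sample, $b$ is $\chi(z)$, flipped independently with probability $\nu$. In a *null* sample, $b$ is an independent uniform sign. A *distinguisher* draws independent samples. It must accept with probability at least $2/3$ in the planted case, for every secret, and with probability at most $1/3$ in the null case.

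**Noisy parity hypothesis.** *At least one of the two problems has the following property. For every $\nu\in(0,1/2)$ there is $c>0$ such that, for every sufficiently large fixed $k$, no distinguisher runs in time $O(n^{ck})$.*

For sparse parity this is the usual $n^{\Omega(k)}$ assumption, as used in [11]. (A distinguisher can recover the secret by rerandomizing one coordinate at a time.) The algorithms of [12], [19] have exponents linear in $k$. For random $k$-XOR, which goes back to [1], [10], polynomial-time algorithms are believed to need about $n^{k/2}$ samples [2], [15]. The hypothesis asks for less than that.

**Theorem 2.** *Under the noisy parity hypothesis, no efficient algorithm has excess $\delta$ for any $\delta<\Delta$.*

Thus the threshold in Theorem 1 is exact. The hard examples are independent and identically distributed, with instances in $\{-1,0,1\}^N$.

**Corollary 3.** *Let $(L,\phi)$ be nondegenerate, with continuous composite losses satisfying (2). The set $Y$ may be infinite.*

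1. *If every $h_y$ is convex, then GD with predictions $\phi(\boldsymbol w_t\cdot\boldsymbol x_t)$ has loss at most $\mathrm{Loss}(\boldsymbol u,S)+GUX\sqrt\ell$.*
2. *Otherwise, under the noisy parity hypothesis, there is $\delta>0$ such that no efficient algorithm has excess $\delta$.*

For a broad class of algorithms the hypothesis is not needed. A *statistical query algorithm* submits functions of $(\boldsymbol x,y)$ with values in $[-1,1]$ and receives their means up to a given tolerance. It then outputs an arbitrary prediction rule $f:\mathbb R^N\to P$.

**Theorem 4.** *For every $\delta<\Delta$ and $C\ge1$ there is $U$ such that the following holds for infinitely many $N$. Consider any statistical query algorithm that makes at most $N^C$ queries of tolerance $N^{-C}$. There are a distribution on $\{-1,1\}^N\times Y$, a vector $\boldsymbol u$ with $\|\boldsymbol u\|_1\le U$, and valid answers to the queries, such that with probability at least $1/2$ the output satisfies*

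$$\mathrm E\,L(y,f(\boldsymbol x))\ge \mathrm E\,h_y(\boldsymbol u\cdot\boldsymbol x)+\delta.$$

We now outline the proof of the lower bounds. Choose $p$ and $a_0$ that nearly attain (4), and for each $y$ choose $\xi_y$ that nearly attains (3) at $a_0$. We want examples whose outcome has law $p$ and whose activation, given the outcome $y$, is distributed like $a_0+\xi_y$. The neuron then pays about $\sum_yp_yg_y(a_0)$ per trial. If the instance looks independent of the outcome to the algorithm, then the algorithm pays $H(p)$.

To achieve this, we let a hidden parity switch $\xi_y$ on and off. We need a polynomial in $z$ that is distributed like $\xi_y$ when $\chi(z)=1$ and is near zero when $\chi(z)=-1$. A polynomial of degree $\rho k$ becomes a linear function in dimension $O(n^{\rho k})$, so $\rho$ must be arbitrarily small.

Such a switch cannot be exact. A polynomial of degree below $k/2$ has the same second moment on the two halves of the cube. Rare large values are therefore unavoidable, and a linearly growing loss charges for them. We must approximate the switch in $L_1$ although this is impossible in $L_2$.

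The solution is to multiply the parity by a phase. On $d$ bits, the function $\exp(i\gamma\sum_j z_j)$ can be approximated in $L_1$ with degree about $(1-\cos\gamma)d$. Its product with the parity can be approximated with degree about $(1-\sin\gamma)d$. For small $\gamma$, the phase costs a fraction of order $\gamma^2$ of the degree and saves the parity a fraction of order $\gamma$. We repeat this trade at every level of a tree of partial parities. The result is a phase $\theta$ for which both $e^{im\theta}$ and $\chi e^{im\theta}$ have low degree, for any prescribed finite set of integers $m\neq0$. The only frequency that cannot be switched is $m=0$, the mean. This is why the convex envelope gives the exact answer.

## V. Examples and Consequences

**The entries of Table I.** The first row is a matching pair. In the next two rows, each $h_y$ grows sublinearly and has infimum zero, so $g_y=0$. Hence $\Delta=\max_pH(p)$, and predicting $1/2$ in every trial already has the optimal excess. Hardness for the second row was known [7].

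In the fourth row,

$$g_0(a)=|\phi(a)|,\qquad g_1(a)=\max\{a-1,\ \sigma(1-a)\}.$$

Here $H(p)=\min(p_0,p_1)$ and $\min_a\sum_yp_yg_y(a)=\min(p_0,\sigma p_1)$. The difference is largest at $p_0=p_1=1/2$. One can satisfy (5) by clipping $a$ to $[0,1]$ and predicting $\Delta+\sigma a$. Thus absolute loss regression, a convex problem at $\sigma=1$, is intractable for every $\sigma<1$.

In the last row, $h_0(a)-a-\sigma\sin a\to0$ as $a\to\infty$, so $h_0$ is not convex. The proof of Corollary 3 then gives $\Delta>0$. An arbitrarily small smooth mismatch therefore destroys the guarantees of logistic regression for all efficient algorithms.

**Multiplicative bounds.** The simpler bounds in [13] multiply the loss of the neuron by a constant $\Lambda$. Applying Theorems 1 and 2 to the functions $\Lambda h_y$ shows that every positive excess is achievable exactly when

$$H(p)\le\Lambda\inf_a\sum_yp_yg_y(a)\qquad\text{for all }p.$$

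The best constant is $1/\sigma$ in the fourth row. No constant suffices in the second and third.

**Sparse and dense targets.** The two parity problems yield the two regimes compared in [13]. Sparse parity gives dense $\pm1$ instances and a target whose support size and 1-norm do not depend on $N$. Under that form of the hypothesis, Theorem 2 holds even if the running time and the last term of (6) carry an arbitrary factor depending on $U$. Random $k$-XOR gives instances with a constant number of nonzero components.

**Several neurons.** Fix $J$, and let $h_y$ be a continuous function of $J$ activations $(\boldsymbol u_1\cdot\boldsymbol x,\dots,\boldsymbol u_J\cdot\boldsymbol x)$ satisfying (2). This covers several output nodes, and also $J$ hidden nodes that feed a fixed upper network. Define $g_y$ by (3) in $\mathbb R^J$. Then Theorems 2 and 4 and the GD bound of Theorem 1 still hold, with the norms of the weights taken entrywise. In the proofs, $a_0$, $\xi_y$, $f_y$, $F_y$, and $g'_y$ become vector valued, and their absolute values become Euclidean norms. The hard instances are built in the same way, because the coefficients of $F_y$ enter only the weights.

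**The growth condition.** Some condition like (2) is needed. The absolute loss with $\phi(a)=a^3$ has a nonconvex composite. Yet GD on the instances $\boldsymbol x\otimes\boldsymbol x\otimes\boldsymbol x$ is efficient and has overhead $(UX)^3\sqrt\ell$.

## VI. Open Problems

The threshold for composite losses of superlinear growth remains unknown. The cubic example shows that higher moments of the activation can then be exploited, so (3) would have to be replaced.

Our lower bound exceeds every polynomial, but we give no explicit rate. The construction needs $k$ to be very large compared with $1/\rho$. It would be interesting to know whether the last two rows of Table I admit every positive excess in quasipolynomial time.

Finally, the reduction uses an exponent that is linear in $k$. We do not know how to base Theorem 2 on an assumption of merely superpolynomial hardness.

## Appendix A. Proofs of the Bounds

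### A.1. The Upper Bound

**Lemma 5.** *For every $a$ and $\varepsilon>0$, some finitely supported $\mu_a$ satisfies (5).*

*Proof.* Let $\mathcal K\subseteq\mathbb R^Y$ be the convex hull of the vectors $L(\cdot,\hat y)$ plus the nonnegative orthant. We must show that $\mathcal K$ contains the vector $v$ with $v_y=g_y(a)+\Delta+\varepsilon$. If it does not, there is $p\ne0$ with $p\cdot v'\ge p\cdot v$ for all $v'\in\mathcal K$. Since $\mathcal K$ is closed upward, $p\ge0$, and we may scale $p$ to a probability vector. Then $H(p)\ge\sum_yp_yg_y(a)+\Delta+\varepsilon$, contrary to (4). □

*Proof of Theorem 1.* Convexity and $g_y\le h_y$ give

$$g_{y_t}(a_t)-h_{y_t}(\boldsymbol u\cdot\boldsymbol x_t)\le g'_{y_t}(a_t)(a_t-\boldsymbol u\cdot\boldsymbol x_t).\tag{7}$$

Denote the right-hand side by $E_t$. For GD, expanding the square gives

$$\tfrac12\|\boldsymbol u-\boldsymbol w_t\|_2^2-\tfrac12\|\boldsymbol u-\boldsymbol w_{t+1}\|_2^2\ge\eta E_t-\tfrac12\eta^2G^2X^2.$$

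Hence $\sum_tE_t\le U^2/(2\eta)+\eta\ell G^2X^2/2=GUX\sqrt\ell$.

For EG$^\pm$, represent $\boldsymbol u$ by a probability vector $\boldsymbol u'\in\mathbb R^{2N}$. The relative entropy of $\boldsymbol u'$ with respect to $\boldsymbol w'_t$ is initially at most $\ln(2N)$. By Hoeffding's lemma it drops in trial $t$ by at least $\eta E_t-\eta^2(GUX)^2/2$. Hence $\sum_tE_t\le GUX\sqrt{2\ell\ln(2N)}$. In both cases, (5) and (7) complete the proof. □

### A.2. Lowering the Degree of the Parity

In this subsection, functions on a cube $\{-1,1\}^d$ are complex valued, and $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the uniform probability measure. Every such function has a unique expansion $Q(z)=\sum_T\hat Q(T)\prod_{j\in T}z_j$. Its degree is the largest $|T|$ with $\hat Q(T)\ne0$.

**Lemma 6.** *Let $\omega\in\mathbb R$, $\kappa>1-\cos\omega$, and $\zeta>0$. For all sufficiently large $d$ there is a polynomial $Q$ of degree at most $\kappa d$ with*

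$$\big\|e^{i\omega(z_1+\dots+z_d)}-Q\big\|_1\le\zeta.$$

*Proof.* The function to be approximated is $W^2$, where

$$W(z)=\prod_{j=1}^d\big(\cos(\omega/2)+iz_j\sin(\omega/2)\big).$$

Let $V$ consist of the terms of $W$ of degree at most $\kappa d/2$. By Parseval's identity, $\|W-V\|_2^2$ is the probability that a binomial variable with parameters $d$ and $\sin^2(\omega/2)$ exceeds $\kappa d/2$. This tends to zero, because $\sin^2(\omega/2)=(1-\cos\omega)/2<\kappa/2$. Also $\|V\|_2\le\|W\|_2=1$. The polynomial $Q=V^2$ has degree at most $\kappa d$, and

$$\|W^2-V^2\|_1\le\|W+V\|_2\,\|W-V\|_2\le2\|W-V\|_2.\qquad\square$$

**Lemma 7.** *Let $M$ be a positive integer, $0<\rho<1$, and $\zeta>0$. There are arbitrarily large $k$ for which some $\theta:\{-1,1\}^k\to\mathbb R$ has the following property. For every integer $m$ with $1\le|m|\le M$, each of $e^{im\theta}$ and $\chi e^{im\theta}$ is within $\zeta$ in $L_1$ of a polynomial of degree at most $\rho k$.*

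*Proof.* By conjugation it suffices to treat $1\le m\le M$. Put

$$\gamma=\frac{\rho}{4M^2},\qquad \lambda=(M\gamma)^2,\qquad \mu=\frac\gamma2.$$

Then $\lambda+\mu<1$ and $\lambda/\mu=\rho/2$. Since $M\gamma\le1/4$, we also have

$$1-\cos(m\gamma)<\lambda,\qquad 1-\sin(m\gamma)<1-\mu\qquad(1\le m\le M).\tag{8}$$

Call a pair $(\beta,\alpha)$ with $\beta\le\alpha$ *attainable* if for every $\zeta>0$ there are $k$ and $\theta$ such that, for $1\le m\le M$,

- $e^{im\theta}$ is within $\zeta$ of a polynomial of degree at most $\beta k$, and
- $\chi e^{im\theta}$ is within $\zeta$ of a polynomial of degree at most $\alpha k$.

The pair $(0,1)$ is attainable, with $k=1$ and $\theta=0$. We claim that if $(\beta,\alpha)$ is attainable, then so is

$$(\beta',\alpha')=\big(\beta+\lambda(\alpha-\beta),\ \ \beta+(1-\mu)(\alpha-\beta)\big),\tag{9}$$

and with arbitrarily many bits.

Fix $\zeta$. For $s\in\{-1,1\}$ we have $s\,e^{i\omega s}=i\,e^{i(\omega-\pi/2)s}$. Apply Lemma 6 with the angles $m\gamma$ and $m\gamma-\pi/2$, using (8). For all large $d$ we obtain polynomials $Q_{m,0}$ and $Q_{m,1}$ on $\{-1,1\}^d$, of degrees at most $\lambda d$ and $(1-\mu)d$ respectively, such that

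$$\big\|(s_1\cdots s_d)^{c}\,e^{im\gamma(s_1+\dots+s_d)}-Q_{m,c}(s)\big\|_1\le\zeta/2\qquad(c=0,1).\tag{10}$$

Fix any such $d$. Then choose $\zeta'>0$ so small that

$$\big((1+\zeta')^d-1\big)\sum_T|\hat Q_{m,c}(T)|\le\zeta/2\qquad\text{for all }m,c.\tag{11}$$

Let $k$ and $\theta$ attain $(\beta,\alpha)$ with error $\zeta'$. Split $dk$ bits into $d$ blocks of $k$ bits. Write $\theta_j$ for $\theta$ applied to block $j$, and $\chi_j$ for the parity of that block. Define

$$\theta'=\sum_{j=1}^d(\theta_j+\gamma\chi_j).$$

The parity of all the bits is $\chi'=\chi_1\cdots\chi_d$.

The vector $(\chi_1,\dots,\chi_d)$ is uniform on $\{-1,1\}^d$, and $\prod_je^{im\theta_j}$ has modulus one everywhere. By (10), therefore, $(\chi')^ce^{im\theta'}$ is within $\zeta/2$ of

$$Q_{m,c}(\chi_1,\dots,\chi_d)\prod_{j=1}^de^{im\theta_j}=\sum_T\hat Q_{m,c}(T)\prod_{j\in T}\big(\chi_je^{im\theta_j}\big)\prod_{j\notin T}e^{im\theta_j}.$$

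Replace each factor on the right by its approximating polynomial. The $L_1$ norm is multiplicative over functions of disjoint blocks. Each factor has norm one and changes by at most $\zeta'$, so each product changes by at most $(1+\zeta')^d-1$. By (11), the sum changes by at most $\zeta/2$.

The term indexed by $T$ now has degree at most

$$|T|\alpha k+(d-|T|)\beta k=\Big(\beta+\frac{|T|}{d}(\alpha-\beta)\Big)dk.$$

This is at most $\beta'dk$ for $c=0$ and at most $\alpha'dk$ for $c=1$. The claim follows.

The step (9) multiplies $\alpha-\beta$ by $1-\lambda-\mu\in(0,1)$ and preserves $\mu\beta+\lambda\alpha$. Starting from $(0,1)$, both coordinates therefore converge to $\lambda/(\lambda+\mu)<\rho/2$. After finitely many steps both are below $\rho$. □

### A.3. Attaining the Convex Envelope

For $\tau\in\{-1,1\}$, let $\mathcal D_\tau$ be the distribution on $\{-1,1\}^k$ that has parity $\tau$ with probability $1-\nu$ and is uniform given its parity. In the next lemma it is important that $\nu$ is chosen before $\rho$.

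**Lemma 8.** *For every $a_0\in\mathbb R$ and $\varepsilon>0$ there is $\nu\in(0,1/2)$ with the following property. For every $\rho\in(0,1)$ there are arbitrarily large $k$ and real polynomials $F_v$ ($v\in Y$) on $\{-1,1\}^k$, of degree at most $\rho k$, such that for each $y\in Y$,*

$$\mathrm E\,h_y\Big(a_0+\sum_{v\in Y}F_v(z^v)\Big)\le g_y(a_0)+\varepsilon$$

*whenever $z^y\sim\mathcal D_1$ and $z^v\sim\mathcal D_{-1}$ for $v\ne y$.*

*Proof.* By (3), choose $\xi_y$ with mean zero and finitely many values such that

$$\mathrm E\,h_y(a_0+\xi_y)<g_y(a_0)+\varepsilon/4.\tag{12}$$

For $K>G$, let $\bar h_y(a)=\sup_{a'}\big(h_y(a')-K|a-a'|\big)$. This function is finite, $K$-Lipschitz, and at least $h_y$. By continuity and (2), it converges pointwise to $h_y$ as $K\to\infty$. Fix $K$ so that (12) holds with $\bar h_y$ in place of $h_y$, for all $y$.

The variable $\xi_y$ has the law of a step function of a uniformly random angle. The Fejér means of this step function converge to it in $L_1$, and their constant term is $\mathrm E\,\xi_y=0$. Since $\bar h_y$ is Lipschitz, there are an integer $M$ and real trigonometric polynomials

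$$f_y(\omega)=\sum_{1\le|m|\le M}\hat f_y(m)e^{im\omega}$$

such that

$$\frac1{2\pi}\int_0^{2\pi}\bar h_y\big(a_0+f_y(\omega)\big)\,d\omega<g_y(a_0)+\varepsilon/4.\tag{13}$$

Let $B\ge1$ bound $\sum_m|\hat f_y(m)|$ for all $y$, so that $|f_y|\le B$. With $q=|Y|$, set

$$\nu=\min\Big\{\frac14,\ \frac{\varepsilon}{4qKB}\Big\}.$$

Given $\rho$, take $k$ and $\theta$ from Lemma 7 with $\zeta=\nu$. Averaging over a uniform shift and using (13), we find for each $y$ an angle $\omega_y$ such that, for uniform $z$,

$$\mathrm E\Big[\bar h_y\big(a_0+f_y(\theta(z)+\omega_y)\big)\ \Big|\ \chi(z)=1\Big]<g_y(a_0)+\varepsilon/4.\tag{14}$$

Define the exact switch

$$\Phi_y(z)=\frac{1+\chi(z)}2\,f_y\big(\theta(z)+\omega_y\big).$$

It is a combination of the functions $e^{im\theta}$ and $\chi e^{im\theta}$, $1\le|m|\le M$, with coefficients of total modulus at most $B$. Replace these functions by their approximations and take the real part. This gives a polynomial $F_y$ of degree at most $\rho k$ with $\|F_y-\Phi_y\|_1\le B\nu$.

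It remains to compare $\mathrm E\,\bar h_y(a_0+\sum_vF_v(z^v))$ with the left-hand side of (14). There are three sources of error.

1. Each $\mathcal D_\tau$ has density at most $2$ with respect to the uniform measure. Replacing every $F_v$ by $\Phi_v$ therefore costs at most $2qKB\nu$.
2. For $v\ne y$, the term $\Phi_v(z^v)$ is nonzero with probability at most $\nu$. Dropping these terms costs at most $(q-1)KB\nu$.
3. With probability $\nu$ we have $\chi(z^y)=-1$, and then $\Phi_y(z^y)=0$. Since $|f_y|\le B$, this costs at most $KB\nu$.

The total is $3qKB\nu\le3\varepsilon/4$. The lemma follows from (14) and $h_y\le\bar h_y$. □

### A.4. The Lower Bounds

Fix $\delta<\Delta$. Choose $p$, $a_0$, and a rational $\varepsilon>0$ with

$$\sum_yp_yg_y(a_0)+\delta+3\varepsilon<H(p).\tag{15}$$

Discard the outcomes with $p_y=0$, and let $q$ be the number that remain. The concave function $H$ is continuous in the relative interior of the simplex, so we may take the $p_y$ to be dyadic rationals.

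Fix an integer $R>H(p)/\min_yp_y$ and put $\bar L=\min(L,R)$. Then

$$\sum_yp_y\bar L(y,\hat y)\ge H(p)\qquad\text{for all }\hat y\in P,\tag{16}$$

because either no term is truncated, or a single term already exceeds $H(p)$.

Let $\nu$ be given by Lemma 8. For a value of $\rho$ specified below, take $k$ and the $F_v$ from that lemma, with $D=\lfloor\rho k\rfloor\ge1$. Constants in $O(\cdot)$ may depend on all these choices, but not on $n$ or on the secret.

**Construction of one example.** Draw $y$ from $p$. Set $\tau_y=1$, and $\tau_v=-1$ for $v\neq y$. For each $v\in Y$, draw a fresh sample $(\boldsymbol r^v_1,\dots,\boldsymbol r^v_k,b^v)$ and multiply $\boldsymbol r^v_1$ by $\tau_vb^v$, leaving the other vectors unchanged.

The instance $\boldsymbol x$ and the target $\boldsymbol u$ have a first coordinate, equal to $1$ and $a_0$ respectively. They also have one block for each $v\in Y$ and each $T\subseteq\{1,\dots,k\}$ with $|T|\le D$:

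$$\boldsymbol x_{v,T}=\bigotimes_{j\in T}\boldsymbol r^v_j,\qquad \boldsymbol u_{v,T}=\hat F_v(T)\bigotimes_{j\in T}\boldsymbol s_j.$$

An empty tensor product is the scalar $1$. The example can be computed without knowing the secret, and its dimension is $N=\Theta(n^D)$. The entries of $\boldsymbol x$ lie in $\{-1,0,1\}$, and those of $\boldsymbol u$ are $O(1)$. The construction has two properties.

*Null case.* The signs $\tau_vb^v$ are uniform and independent of each other, of $y$, and of the original public vectors. Hence $\boldsymbol x$ is independent of $y$.

*Planted case.* Let $z^v_j=\boldsymbol s_j\cdot\boldsymbol r^v_j$, computed after the sign change. Then $z^v_2,\dots,z^v_k$ are uniform, and $z^v_1$ equals $\tau_vz^v_2\cdots z^v_k$, flipped independently with probability $\nu$. Thus, given $y$, the vector $z^v$ has law $\mathcal D_{\tau_v}$. Moreover,

$$\boldsymbol u\cdot\boldsymbol x=a_0+\sum_vF_v(z^v).$$

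By Lemma 8 and (15), for every secret,

$$\mathrm E\,h_y(\boldsymbol u\cdot\boldsymbol x)\le H(p)-\delta-2\varepsilon.\tag{17}$$

*Proof of Theorem 2.* Suppose that $A$ is efficient and satisfies (6). Use the problem for which the hypothesis holds, and let $c$ be its constant for the noise rate $\nu$.

Take integer bounds $U,X=O(\sqrt N)$ on the Euclidean norms of the target and the instances. Run $A$ on $\ell=\lceil C(NUX)^C/\varepsilon\rceil$ independently constructed examples, and let

$$Z=\frac1\ell\sum_{t=1}^\ell\bar L(y_t,\hat y_t)\in[0,R].$$

In the null case, $y_t$ is independent of $\hat y_t$, so (16) gives $\mathrm EZ\ge H(p)$. In the planted case, (6) and (17) give $\mathrm EZ\le H(p)-\varepsilon$.

Evaluate $Z$ to within $\varepsilon/8$, average it over a sufficiently large constant number of independent runs, and compare the result with a fixed rational within $\varepsilon/8$ of $H(p)-\varepsilon/2$. By Chebyshev's inequality this is a distinguisher.

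Its running time is $O(n^{C'D})$, where $C'\ge1$ depends only on $A$ and on the cost of evaluating $L$. Neither $c$ nor $C'$ depends on $\rho$ or $k$. We may therefore choose $\rho<\min\{1,c/C'\}$, and then take $k$ as large as the hypothesis requires. The distinguisher runs in time $O(n^{ck})$, a contradiction. □

*Proof of Corollary 3.* If all $h_y$ are convex, then $g_y=h_y$, and the first statement follows by summing (7) as in the proof of Theorem 1.

Otherwise, $g_y(a)<h_y(a)$ for some $y$ and $a$. Nondegeneracy gives a finitely supported $p$ with $p_y>0$ and

$$H(p)=\sum_vp_vh_v(a)>\sum_vp_vg_v(a).$$

Restricted to the support of $p$, the problem has $\Delta>0$, and Theorem 2 applies. □

*Proof of Theorem 4.* Use the sparse parity problem with $\rho=1/(4C)$. Then $\boldsymbol x\in\{-1,1\}^N$, and $\|\boldsymbol u\|_1$ is a constant $U$ that depends neither on $n$ nor on the secret. We follow the Fourier argument of [4].

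Identify a secret with a $k$-element set $I\subseteq\{1,\dots,n\}$. After averaging over $y$, a query becomes a function $\psi$ of the $q$ original samples $(\boldsymbol r^v,b^v)$, with $|\psi|\le1$. Under the null law these samples are uniform on a cube. Relative to that law, the planted law has density

$$\prod_{v\in Y}\Big(1+(1-2\nu)\,b^v\prod_{j\in I}r^v_j\Big).$$

The planted and null means of $\psi$ therefore differ by

$$\sum_{\emptyset\ne V\subseteq Y}(1-2\nu)^{|V|}\,\hat\psi(V,I),$$

where $\hat\psi(V,I)$ is the coefficient of the character $\prod_{v\in V}\big(b^v\prod_{j\in I}r^v_j\big)$. These characters are distinct for distinct pairs $(V,I)$. By the Cauchy–Schwarz inequality and Parseval's identity, the squared differences sum over $I$ to at most $2^q$. Say that the query *exposes* $I$ if the difference exceeds $N^{-C}$ in absolute value. Each query exposes at most $2^qN^{2C}$ sets.

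Run the algorithm with the null means as answers, and append the query $\bar L(y,f(\boldsymbol x))/R$ for its output $f$. In total at most

$$(N^C+1)\,2^qN^{2C}=O(n^{3k/4})$$

of the $\binom nk$ sets are exposed. For large $n$, some $I$ is therefore unexposed with probability at least $1/2$ over the coins of the algorithm.

Take the planted distribution for this $I$. Answer each query with its null mean when that is valid, and with its true mean otherwise. Whenever $I$ is unexposed, the run coincides with the one above, and (16) gives

$$\mathrm E\,L(y,f(\boldsymbol x))\ge H(p)-RN^{-C}\ge H(p)-\varepsilon$$

for large $n$. Comparing this with (17) proves the theorem. □
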